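# When Must the Weights Be Separable? Convergence of Simultaneous and Block-Iterative Algorithms for Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many iterative methods for $Ax=b$ have the form

$$x_j^k=x_j^{k-1}+\lambda_k\sum_{i=1}^I\gamma_{ij}\overline{A_{ij}}\,\big(b_i-(Ax^{k-1})_i\big),$$

with fixed positive weights $\gamma_{ij}$. Their convergence theory rests on *separability*, $\gamma_{ij}=\alpha_i\beta_j$. We show that, for weights computed locally, this assumption is necessary.

Fix $d\ge4$, and consider the non-negative matrices having between three and $d$ non-zero entries in each row and column. Take any rule that computes the weights in a fixed number of rounds of exchange between rows and columns, without using their indices. The rule gives convergence for all these matrices if and only if its weights are separable for all of them. Otherwise, a single matrix in the class defeats every sequence of positive relaxation parameters. There is a corresponding theorem for cyclic block-iterative methods with constant relaxation. Separability is also necessary for arbitrary weights to work on all complex matrices with prescribed moduli, provided that no entry dominates its row and a connectivity condition holds.

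We also determine how much non-separability a given system tolerates. Let $\delta$ be the uniform distance from $\log\gamma_{ij}$ to the logarithms of separable weights. Put $G_{ij}=\sqrt{\gamma_{ij}}A_{ij}$, scaled so that the matrix of moduli $|G|$ has norm at most one. If $0<\lambda_k\le1/3$ and $\sum\lambda_k=\infty$, the iteration converges whenever

$$\sigma_{\min}(G)>\tanh(\delta/2).$$

This threshold is sharp for every non-separable positive $I$ by $J$ array of weights.

## 1 Introduction and Notation

Let $Ax=b$ be a system of $I$ linear equations in $J$ unknowns, with $A$ large and sparse. The simultaneous methods used for such systems in image reconstruction are instances of the step

$$x_j^k=x_j^{k-1}+\lambda_k\sum_{i=1}^I\gamma_{ij}\overline{A_{ij}}\,\big(b_i-(Ax^{k-1})_i\big). \tag{1.1}$$

Write $\nu_i$ for the Euclidean length of row $i$, and $s_j$ for the number of non-zero entries in column $j$. For $a\in[0,2]$, put

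$$r_{ai}=\sum_j|A_{ij}|^{2-a},\qquad c_{aj}=\sum_i|A_{ij}|^a,$$

the sums being over non-zero entries. The CAV method [7], the CARP1 and simultaneous DROP methods [14, 6], and the SIRT family [21] use, respectively,

$$\gamma_{ij}=\frac1{\sum_t s_t|A_{it}|^2},\qquad \gamma_{ij}=\frac1{s_j\nu_i^2},\qquad \gamma_{ij}=\frac1{r_{ai}c_{aj}}.$$

Each of these weights is a row factor times a column factor. A diagonal change of variables therefore turns (1.1) into Landweber's iteration. Byrne [3] obtained the convergence of all these methods from one bound on the largest singular value; see also Jiang and Wang [15].

Byrne left the general scheme (1.1) open. He also observed that the change of variables fails for the natural block-iterative form of CARP1, whose column counts vary with the block. The same question arose in the work on DROP [6]: may the weight given to a projection depend on the component being updated? Cegielski and Censor [5] describe the general case as unsettled. They prove convergence for operators that are quasi-nonexpansive in each component separately, a property that projections onto hyperplanes usually lack.

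One may also regard (1.1) as an iteration with an unmatched transpose. Convergence criteria are known for such iterations [13, 11, 18], and divergence has been observed in practice [11]. These criteria involve the eigenvalues of the unmatched product. They do not identify the ways of choosing weights that are safe.

An example of divergence would rule out one choice of weights. Our main result, Theorem 4.2, deals with all *local rules* at once. These include the three formulas above, and any other formula built in a fixed number of steps from row and column sums, counts or maxima. On the non-negative matrices with between three and $d\ge4$ non-zero entries in each row and column, a local rule always converges if and only if it is always separable. Theorem 5.1 is the block-iterative counterpart. Both rest on Theorem 4.1, which concerns arbitrary weights and complex matrices whose moduli satisfy a non-dominance condition and a connectivity condition.

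Non-separable weights can still succeed on a particular system. Theorem 2.1 extends Byrne's eigenvalue bound to them. Theorem 3.1 proves convergence of (1.1), for $\lambda_k\le1/3$ with divergent sum, when a smallest singular value exceeds an explicit threshold. Theorem 3.2 shows that the threshold cannot be lowered.

Throughout, weights are positive and do not change with $k$. The divergent matrices are constructed for the purpose, and we do not claim that they arise from a particular scanner.

Let $E$ be the set of positions on which the weights are given. It contains the positions of the non-zero entries of $A$, and equals that set unless we say otherwise. The *graph* of $E$ has the rows and columns as vertices and the members of $E$ as edges. The weights are *separable* if $\gamma_{ij}=\alpha_i\beta_j$ on $E$ for some positive $\alpha_i$ and $\beta_j$. We put

$$H_{ij}=\gamma_{ij}A_{ij},\qquad G_{ij}=\sqrt{\gamma_{ij}}A_{ij},\qquad M=H^\dagger A,\qquad P=\big\|\,|G|\,\big\|^2.$$

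Here $|G|$ is the matrix of moduli and the norm is the spectral norm. The identity matrix is $\mathrm{Id}$. If $H^\dagger(b-Az)=0$, the error $e^k=x^k-z$ satisfies

$$e^k=(\mathrm{Id}-\lambda_kM)e^{k-1}.$$

We use the following form of the separable theory ([3], Theorem 3.1, applied to $G/\sqrt P$). *If the weights are separable, $Ax=b$ is consistent, and $\lambda_k\in[\epsilon,2/P-\epsilon]$ for some $\epsilon>0$, then (1.1) and its cyclic block-iterative version converge to a solution.*

## 2 Some Bounds for the Eigenvalues of M

We measure the failure of separability by

$$\delta=\min_{\alpha,\beta>0}\ \max_{(i,j)\in E}\Big|\log\frac{\gamma_{ij}}{\alpha_i\beta_j}\Big|,\qquad \tau=\tanh(\delta/2).$$

A *cycle* consists of distinct rows $i_1,\dots,i_n$ and distinct columns $j_1,\dots,j_n$, with $n\ge2$, such that $(i_l,j_l)$ and $(i_l,j_{l+1})$ lie in $E$ for each $l$, where $j_{n+1}=j_1$. Its *mean* is

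$$\frac1{2n}\sum_{l=1}^n\log\frac{\gamma_{i_lj_l}}{\gamma_{i_lj_{l+1}}}.$$

Reversing the cycle changes the sign of its mean. The next lemma is classical [10]. It shows that $\delta$ can be found by Karp's algorithm [16].

**Lemma 2.1** *The minimum defining $\delta$ is attained. It equals the largest mean of a cycle, or zero if there is no cycle.*

**Proof:** Put $u_i=\log\alpha_i$ and $u'_j=-\log\beta_j$. The maximum is at most $t$ exactly when

$$u_i-u_j'\le t+\log\gamma_{ij},\qquad u'_j-u_i\le t-\log\gamma_{ij}$$

on $E$. Such difference constraints are solvable if and only if the right sides have a non-negative sum around every directed cycle. Directed cycles of length two require $t\ge0$. The others require that $t$ be at least every mean. ∎

Fix optimal $\alpha$ and $\beta$, and write

$$\gamma_{ij}=\alpha_i\beta_je^{-2\sigma_{ij}},\qquad |\sigma_{ij}|\le\delta/2.$$

Let $G^\pm_{ij}=G_{ij}e^{\pm\sigma_{ij}}$, and let $D_\alpha$ and $D_\beta$ be the diagonal matrices of the factors. Then

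$$G^+=D_\alpha^{1/2}AD_\beta^{1/2},\qquad G^-=D_\alpha^{-1/2}HD_\beta^{-1/2}.$$

Hence $M$ is similar to

$$\widetilde M=(G^-)^\dagger G^+=D_\beta^{-1/2}MD_\beta^{1/2}.$$

The *numerical range* of $\widetilde M$ is the set of numbers $x^\dagger\widetilde Mx$ with $\|x\|=1$. It contains the eigenvalues of $M$.

**Theorem 2.1** *Every $\mu$ in the numerical range of $\widetilde M$ satisfies*

$$|\mu|+|P-\mu|\le P\cosh\delta. \tag{2.1}$$

*Moreover, for every $a\in[0,2]$,*

$$P\le\max_j\sum_i\gamma_{ij}r_{ai}|A_{ij}|^a. \tag{2.2}$$

**Proof:** Let $\|x\|=1$, $z_{ij}=G_{ij}x_j$ and $m_i=\sum_j|z_{ij}|$. Then $\sum_im_i^2\le P$.

Fix $i$ with $m_i>0$. For the indices $j$ with $z_{ij}\ne0$, set

$$t_j=\frac{|z_{ij}|}{m_i},\qquad y_j=\sqrt{t_j}\,\frac{z_{ij}}{|z_{ij}|},\qquad f_j=\sqrt{t_j}\,e^{\sigma_{ij}},\qquad h_j=\sqrt{t_j}\,e^{-\sigma_{ij}}.$$

Then $\|y\|=1$, $f^\dagger h=1$, and

$$(G^+x)_i\overline{(G^-x)_i}=m_i^2\mu_i,\qquad \mu_i=(f^\dagger y)(y^\dagger h).$$

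With $Q=\mathrm{Id}-yy^\dagger$ we have $1-\mu_i=(Qf)^\dagger(Qh)$. By Cauchy's Inequality,

$$|\mu_i|+|1-\mu_i|\le\|f\|\|h\|\le\tfrac12\big(\|f\|^2+\|h\|^2\big)=\sum_jt_j\cosh2\sigma_{ij}\le\cosh\delta.$$

Thus $x^\dagger\widetilde Mx=\sum_im_i^2\mu_i$ is a convex combination of $0$ and the points $P\mu_i$. All of these lie in the convex set (2.1).

For (2.2), sum over $i$ the inequality

$$\Big(\sum_j|G_{ij}||x_j|\Big)^2\le r_{ai}\sum_j\gamma_{ij}|A_{ij}|^a|x_j|^2.\qquad ∎$$

For $\gamma_{ij}=1$, the ellipse (2.1) is the segment $[0,P]$, and (2.2) is the bound of [3]. For the component-wise weights of [6, 5], we have $\gamma_{ij}=w_{ij}/\nu_i^2$ with $\sum_iw_{ij}\le1$. The choice $a=0$ then gives $P\le1$.

Ellipses also bound the spectra of Markov generators. Uhl and Seifert [20] conjectured one determined by cycle means, Xu et al. [22] proved a related numerical range bound, and Kolchinsky, Ohga and Ito [17] proved the conjecture. Those results concern matrices with non-negative off-diagonal entries. As there, the extreme cases here are uniform cycles.

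**Theorem 2.2** *Let weights with $\delta>0$ be given on any set $E$. Every $\mu$ with $|\mu|+|1-\mu|\le\cosh\delta$ is an eigenvalue of $M$ for some complex matrix $A$ that vanishes outside $E$ and has $P\le1$.*

**Proof:** Number the rows and columns so that a cycle of mean $\delta$ occupies the positions $(l,l)$ and $(l,l+1)$, for $l$ modulo $n$. Since $|\sigma_{ij}|\le\delta/2$, we must have $\sigma_{ll}=-\delta/2$ and $\sigma_{l,l+1}=\delta/2$.

Let $Z$ be the cyclic shift, with $Z_{l,l+1}=1$. Choose $A$ so that $G=u\,\mathrm{Id}+u'Z$ on these rows and columns, and $G=0$ elsewhere. Then $P=(|u|+|u'|)^2$. The vector equal to one on the columns of the cycle, and zero elsewhere, is an eigenvector of $\widetilde M$ with eigenvalue

$$\big(ue^{-\delta/2}+u'e^{\delta/2}\big)\,\overline{\big(ue^{\delta/2}+u'e^{-\delta/2}\big)}. \tag{2.3}$$

For $u=\rho/2$ and $u'=\rho e^{\mathrm i\theta}/2$, this is $\rho^2\big(1+\cosh(\delta+\mathrm i\theta)\big)/2$. These numbers fill the ellipse as $\rho$ ranges over $[0,1]$ and $\theta$ over $[0,2\pi]$. ∎

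**Corollary 2.1** *No eigenvalue of $M$ has real part below $-P\sinh^2(\delta/2)$. For any weights with $\delta>0$, this value is attained by some non-zero $A$ vanishing outside $E$.*

In particular, any shift greater than $P\sinh^2(\delta/2)$ stabilizes the shifted iteration of [11] for small step sizes. No eigenvalue of $M$ has to be computed.

## 3 The Basic Convergence Theorem

Let $g=\sigma_{\min}(G)$ be the smallest of the $\min(I,J)$ singular values of $G$, and put

$$\omega=\frac{g^2-\tau^2}{1-\tau^2},\qquad \|x\|_\beta^2=\sum_j\beta_j^{-1}|x_j|^2.$$

**Theorem 3.1** *Suppose that $P\le1$ and $g>\tau$. Let $0<\lambda_k\le1/3$, with $\sum_k\lambda_k=\infty$. Then the sequence (1.1) converges for every $b$ and $x^0$.*

*If $I\ge J$, the limit $x^*$ is the unique solution of $H^\dagger(b-Ax)=0$. It solves $Ax=b$ when that system is consistent, and*

$$\|x^k-x^*\|_\beta\le(1+\sqrt2)\exp\Big(-\frac\omega6\sum_{l=1}^k\lambda_l\Big)\|x^0-x^*\|_\beta.$$

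*If $I<J$, the limit solves $Ax=b$.*

The step size does not have to shrink as $g$ approaches $\tau$. This comes from the second inequality in the following lemma.

**Lemma 3.1** *If $I\ge J$, $P\le1$ and $g>\tau$, then every $\mu$ in the numerical range of $\widetilde M$ satisfies*

$$\operatorname{Re}\mu\ge\omega,\qquad |\mu|^2\le5\operatorname{Re}\mu.$$

**Proof:** Write $c=\cosh(\delta/2)$ and $s=\sinh(\delta/2)$. Then $\omega=c^2g^2-s^2$ and $c^2(1-g^2)\le1$.

Let $\mu=x^\dagger\widetilde Mx$, with $\|x\|=1$, and let $z_{ij}=G_{ij}x_j$. For each triple $(i,j,l)$ with $z_{ij}z_{il}\neq0$, write

$$z_{ij}\overline{z_{il}}=we^{\mathrm i\theta},\quad w>0,\qquad \Delta=\sigma_{ij}-\sigma_{il}\in[-\delta,\delta].$$

The sums below run over these triples. Interchanging $j$ and $l$ changes the signs of both $\theta$ and $\Delta$. Therefore

$$\mu=\sum we^{\Delta+\mathrm i\theta}=\sum w\big(\cos\theta\cosh\Delta+\mathrm i\sin\theta\sinh\Delta\big). \tag{3.1}$$

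We also have $\sum w\le P\le1$ and $\sum w\cos\theta=\|Gx\|^2\ge g^2$.

Put $X=\operatorname{Re}\mu$ and

$$\phi=s^2+(\cosh\Delta-c^2)\cos\theta.$$

Since $c^2-s^2\le\cosh\Delta\le c^2+s^2$, we have $\phi\ge0$. Hence

$$0\le\sum w\phi=s^2\sum w+X-c^2\|Gx\|^2\le X-\omega,$$

which is the first assertion.

Next, we claim that

$$(1+\cos\theta)\sinh^2\Delta\le4c^2\phi.$$

Both sides are affine in $\cos\theta$. At $\cos\theta=-1$, the claim is $\phi\ge0$. At $\cos\theta=1$, it follows from $\cosh\Delta+1\le2c^2$. Multiplying by $1-\cos\theta$ gives

$$\sin^2\theta\sinh^2\Delta\le4c^2(1-\cos\theta)\phi.$$

Cauchy's Inequality now yields

$$(\operatorname{Im}\mu)^2\le4c^2\Big(\sum w(1-\cos\theta)\Big)\Big(\sum w\phi\Big)\le4c^2(1-g^2)X\le4X.$$

This proves the second assertion when $X\le1$.

Suppose that $X\ge1$. The triples with $j=l$ have $\theta=\Delta=0$. Their total weight $w_0$ lies in $[g^2,1]$, since every column of $G$ has length at least $g$. By (3.1),

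$$|\mu-w_0|\le(1-w_0)\cosh\delta\le(1-\tau^2)\cosh\delta=1+\tau^2\le2.$$

Consequently, $|\mu|^2\le4+2w_0X-w_0^2\le3+2X\le5X$. ∎

**Proof of Theorem 3.1:** First let $I\ge J$. By the lemma, $M$ is invertible, so $x^*=M^{-1}H^\dagger b$ is defined. Any solution of $Ax=b$ must equal $x^*$. On the numerical range of $\widetilde M$,

$$|1-\lambda_k\mu|^2\le1-\lambda_k(2-5\lambda_k)\operatorname{Re}\mu\le1-\lambda_k\omega/3.$$

Crouzeix and Palencia [8] proved that, for any square matrix and any polynomial $p$, the norm of $p$ at the matrix is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range. Taking $p(\mu)=\prod_{l\le k}(1-\lambda_l\mu)$ gives the stated estimate.

If $I<J$, apply the lemma to $A^\dagger$ with the transposed weights, and take adjoints. Its conclusions then hold for $G^+(G^-)^\dagger$, which is similar to $AH^\dagger$. The residuals $r^k=b-Ax^k$ satisfy

$$r^k=(\mathrm{Id}-\lambda_kAH^\dagger)r^{k-1},$$

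so they tend to zero by the same argument. Since $x^k-x^0$ lies in the range of $H^\dagger$, it equals $H^\dagger(AH^\dagger)^{-1}(r^0-r^k)$. Hence $x^k$ converges to a solution. ∎

For the negative results we need one elementary fact.

**Lemma 3.2** *Suppose that $M$ has an eigenvalue with negative real part, and that $b=Az$. Then, for all $x^0-z$ outside a proper subspace, and for every positive sequence $\{\lambda_k\}$, the residual does not tend to zero. If $\sum\lambda_k=\infty$, its norm tends to infinity. When $A$ is real, this also holds among real starting vectors.*

**Proof:** Let $y^\dagger M=\mu y^\dagger$, with $y\ne0$ and $\operatorname{Re}\mu<0$. Then

$$y^\dagger H^\dagger Ae^k=\mu\,y^\dagger e^0\prod_{l\le k}(1-\lambda_l\mu),$$

and $|1-\lambda_l\mu|\ge1+\lambda_l|\operatorname{Re}\mu|$. It suffices to take $y^\dagger e^0\ne0$. ∎

In this situation we say that the iteration *diverges for all relaxations*.

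**Theorem 3.2** *Let non-separable positive weights be given at all $I$ by $J$ positions, and compute $\tau$ from the whole array. For every $g\in[0,\tau)$ there is a real matrix $A$ of full rank, with $P=1$ and $\sigma_{\min}(G)=g$, for which (1.1) diverges for all relaxations.*

**Proof:** Use the matrix in the proof of Theorem 2.2, with $u=(1+g)/2$ and $u'=-(1-g)/2$. In addition, set $G_{ll}=1$ for $n<l\le\min(I,J)$. Then $P=1$.

The singular values of $u\,\mathrm{Id}+u'Z$ are the numbers $|u+u'\zeta|$ with $\zeta^n=1$, and the smallest is $g$. With $c$ and $s$ as before, the eigenvalue (2.3) is

$$(cg-s)(cg+s)=\omega<0.$$

Finally, $ue^{-\delta/2}<|u'|e^{\delta/2}$, so $G^+$, and hence $A$, has full rank. ∎

## 4 Simultaneous Iterative Algorithms

In Theorem 3.2 the matrix is chosen after the weights. In practice the weights are computed from the matrix, and they change when it does. We must therefore produce divergence while changing only features that the weights ignore. We first vary the phases of the entries. We then imitate phases by non-negative matrices.

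### 4.1 Matrices with Prescribed Moduli

Let $C$ be a non-negative $I$ by $J$ matrix, and let $\mathcal A(C)$ be the torus of complex matrices $A$ with $|A|=C$. We consider two conditions.

**(H1)** There is a positive vector $v$ such that $2C_{ij}v_j<\sum_lC_{il}v_l$ for all $i$ and $j$.

**(H2)** The graph of $C$ is connected, and deleting any $t\ge1$ rows leaves at most $t$ connected components.

Condition (H1) says that, after scaling the columns, every entry is smaller than the sum of the other entries in its row.

Condition (H2) holds, for example, if rows have at most $d$ non-zero entries and deleting fewer than $d$ rows never disconnects the graph. Indeed, when several components remain, each meets at least $d$ deleted rows, and each deleted row meets at most $d$ components.

**Theorem 4.1** *Let $C$ satisfy (H1) and (H2), and let the weights on its non-zero entries be non-separable. Let $K$ be any continuously differentiable map from $\mathcal A(C)$ to the invertible $I$ by $I$ matrices. Then there is $r>0$ such that every complex $\mu$ with $|\mu|<r$ is an eigenvalue of $H^\dagger K(A)A$ for some $A\in\mathcal A(C)$.*

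The simultaneous scheme needs only $K=\mathrm{Id}$. The general case will serve for block-iterative methods.

The proof has two ingredients. The first is the use of closed polygons to make a matrix with prescribed moduli singular, as in Camion and Hoffman [4].

**Lemma 4.1** *Let $\ell_1,\dots,\ell_m$ be positive, with $2\max_j\ell_j<\sum_j\ell_j$. Let $\mathcal Z$ be the set of $z\in\mathbb C^m$ such that $|z_j|=\ell_j$, $\sum_jz_j=0$, and the $z_j$ do not all lie on one real line through the origin. Then $\mathcal Z$ spans the hyperplane $\sum_jz_j=0$.*

**Proof:** The strict polygon inequalities guarantee a non-degenerate closed polygon with these side lengths. Hence there is some $z\in\mathcal Z$.

Suppose that $z_j$ and $z_l$ are linearly independent over $\mathbb R$. Reflect both in the line spanned by $z_j+z_l$, and leave the other entries alone. The result $z'$ lies in $\mathcal Z$. The difference $z-z'$ is a non-zero multiple of the difference of the $j$th and $l$th coordinate vectors.

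The pairs $\{j,l\}$ of this kind form a complete multipartite graph with at least two parts. That graph is connected, so these differences span the hyperplane. ∎

The second ingredient is Rado's theorem on independent transversals, in the form due to Perfect [19]. *Let $Y_1,\dots,Y_I$ be non-empty subsets of $\mathbb C^J$. One can choose one vector from each $Y_i$ so that the chosen vectors span $\mathbb C^J$, provided that*

$$\dim\operatorname{span}\bigcup_{i\in S}Y_i\ \ge\ J-(I-|S|) \tag{4.1}$$

*for every $S\subseteq\{1,\dots,I\}$.* The theorem is usually stated for finite sets. Each $Y_i$ may be replaced by a finite subset with the same span.

**Proof of Theorem 4.1:** We first find a member of $\mathcal A(C)$ for which $Av=0$ but $H$ has rank $J$.

For row $i$, let $\mathcal Z_i$ be the set in Lemma 4.1 for the non-zero lengths $C_{ij}v_j$. Each $z\in\mathcal Z_i$ gives a possible $i$th row of $A$, with entries $z_j/v_j$, and this row annihilates $v$. Let $Y_i$ be the set of the corresponding rows of $H$, which have entries $\gamma_{ij}z_j/v_j$.

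By Lemma 4.1, a vector $y$ is annihilated by every member of $Y_i$ if and only if

$$\gamma_{ij}y_j/v_j\ \text{ is the same for all } j \text{ with } C_{ij}>0. \tag{4.2}$$

Let $N_S$ be the space of vectors satisfying (4.2) for all $i\in S$. The left side of (4.1) is $J-\dim N_S$.

Delete the rows outside $S$. On each component of the remaining graph, a member of $N_S$ is determined by its value at one column. If $t=I-|S|\ge1$, then (H2) gives $\dim N_S\le t$, which is (4.1).

Now let $S$ contain all the rows, and suppose that $0\ne y\in N_S$. By connectedness, no entry of $y$ is zero. Taking moduli in (4.2) gives $\gamma_{ij}=\alpha_iv_j/|y_j|$ for some positive $\alpha_i$, contrary to non-separability. So $N_S=\{0\}$, and (4.1) holds in this case also.

Rado's theorem now provides $A^0\in\mathcal A(C)$ such that $A^0v=0$, the associated $H$ has rank $J$, and every row comes from its $\mathcal Z_i$.

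Next we perturb the phases. For $\theta\in\mathbb R^E$, let $A(\theta)_{ij}=A^0_{ij}e^{\mathrm i\theta_{ij}}$, with corresponding matrices $H(\theta)$ and $K(\theta)$. For small $\theta$, define

$$F(\theta,\mu)=A(\theta)v-\mu\,K(\theta)^{-1}H(\theta)\big(H(\theta)^\dagger H(\theta)\big)^{-1}v\ \in\ \mathbb C^I.$$

Then $F(0,0)=0$. The derivative in $\theta$ at $(0,0)$ is the real-linear map

$$\theta\ \mapsto\ \Big(\mathrm i\sum_j\theta_{ij}A^0_{ij}v_j\Big)_{i=1}^I.$$

In each row, two of the numbers $A^0_{ij}v_j$ are independent over $\mathbb R$. Different rows involve different variables. The derivative is therefore onto $\mathbb C^I$.

By the implicit function theorem, $F(\theta,\mu)=0$ has a solution $\theta$ for every sufficiently small $\mu$. Multiplying this equation by $H(\theta)^\dagger K(\theta)$ gives

$$H(\theta)^\dagger K(\theta)A(\theta)v=\mu v.\qquad ∎$$

**Corollary 4.1** *Let $C$ or its transpose satisfy (H1) and (H2), and let the weights be any function of the moduli $C$. If they are separable, (1.1) converges for every consistent system with $A\in\mathcal A(C)$, when $\lambda_k\in[\epsilon,2/P-\epsilon]$. If they are not, it diverges for all relaxations for some $A\in\mathcal A(C)$.*

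**Proof:** The first assertion is the separable theory. For the second, take $K=\mathrm{Id}$ and $\mu<0$. If it is the transpose that satisfies the hypotheses, apply the theorem to $A^\dagger$. A negative eigenvalue of $HA^\dagger$ is also one of $AH^\dagger$, and hence of $H^\dagger A$. ∎

For such $C$, this answers the question of [6, 5] for positive weights. The component-wise weights $w_{ij}$ work for all phases if and only if they are separable.

Some hypothesis on $C$ is needed. If every member of $\mathcal A(C)$ has full rank, as for a strictly diagonally dominant $C$, then compactness and Theorem 3.1 give convergence for all weights close enough to a small constant. For local rules, however, both (H1) and (H2) can be removed from the statement.

### 4.2 Local Rules

To cover block-iterative methods as well, let every row carry a *block index* in $\{1,\dots,N\}$. In the simultaneous case, $N=1$.

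A *local rule with $R$ rounds* computes weights as follows.

- Initially, each row is labelled by its block index, and all columns have one common label.
- In each round, each row and column receives a new label. This is a function of its old label and of the multiset of pairs consisting of one of its non-zero entries and the old label at the other end of that entry.
- After $R$ rounds, $\gamma_{ij}$ is a positive function of $A_{ij}$ and the labels of row $i$ and column $j$.

The same functions are used for every matrix. Otherwise they are arbitrary, and need not be continuous.

CARP1 and SIRT need one round, and CAV needs two. Any fixed number of alternating row and column normalizations is also local.

Let $\mathcal S_d$ be the class of non-negative matrices, of all sizes, with at least three and at most $d$ non-zero entries in each row and each column.

**Theorem 4.2** *Let $d\ge4$. For any local rule with $N=1$, the following are equivalent.*

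*(a) The weights are separable for every $A\in\mathcal S_d$.*

*(b) For every $A\in\mathcal S_d$, the iteration (1.1) converges to a solution for all consistent $b$ and all $x^0$, whenever $\lambda_k\in[\epsilon,2/P-\epsilon]$ for some $\epsilon>0$.*

*(c) For every $A\in\mathcal S_d$, there is a positive sequence $\{\lambda_k\}$ for which the residual tends to zero for all consistent $b$ and all $x^0$.*

*If (a) fails, the iteration diverges for all relaxations for some $A\in\mathcal S_d$.*

We need two constructions, both valid for any $N$. The first keeps a non-separable cycle, together with everything the rule can see from it, and rebuilds the rest of the matrix.

**Lemma 4.2** *Let $d\ge4$. If a local rule gives non-separable weights on some member of $\mathcal S_d$, then it does so on some $C\in\mathcal S_d$ that satisfies (H1) and (H2).*

**Proof:** By Lemma 2.1, the given matrix has a cycle with non-zero mean. Start with a copy of this cycle, including its entries and block indices.

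To *expand* a vertex, consider each edge at the corresponding original vertex that is not yet represented at the copy. Attach a new child along it, copying the entry and, if the child is a row, its block index. The *depth* of a vertex is its distance from the cycle. Expand every row, and every column of depth at most $R$. The process stops, and we call the unexpanded columns *leaves*.

Every cycle vertex has at least one child. Every other expanded vertex has at least two. In particular, there are at least four leaves.

We now choose $v$, beginning with $v_j=1$ on the cycle. Call $C_{ij}v_j$ the *length* of an entry.

- If a cycle row has lengths $p\ge q>0$ on the cycle, choose $v$ on its children so that their lengths add up to $p$. Each length in the row is then at most $p$, and their total is $2p+q$.
- In any other row, choose $v$ on the children so that all the lengths equal the length at the parent. There are at least three of them.

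Each column off the cycle has exactly one parent, so this defines $v$.

Finally, arrange the leaves in a circle. For each three consecutive leaves, add a row with entries $1/v_j$ in those columns and block index $1$. Each leaf now has four non-zero entries. The resulting matrix $C$ lies in $\mathcal S_d$ and satisfies (H1).

Every vertex of depth at most $R$ has exactly the edges of its original. By induction on $m$, every copied vertex of depth at most $R+1-m$ has the label of its original after $m$ rounds. The weights on the cycle are therefore unchanged, and the weights of $C$ are non-separable.

It remains to check (H2). The graph is connected. Delete $t_1$ copied rows and $t_2$ added rows, with $t_1+t_2\ge1$. The added rows supply one link between each pair of consecutive leaves. Hence at most $\max(1,t_2)$ components contain a leaf.

In each component without a leaf, choose a column of greatest depth. It has a child row. All its child rows must have been deleted, since each leads to a deeper column. This assigns distinct deleted rows to the leafless components.

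If there is a leafless component, we can find one more deleted copied row. When its chosen column is off the cycle, that column has a second child row. When the column is on the cycle, the adjacent cycle rows must have been deleted, since each has a child of depth one. Cycle rows are not children of any column.

Thus there are either no leafless components or at most $t_1-1$ of them. In both cases the total number of components is at most $t_1+t_2$. ∎

The second construction replaces phases by permutations. It uses the principle, going back to Angluin [2], that an anonymous local computation cannot distinguish a graph from its covers. We write $A_n$ and $H_n$ for the submatrices formed by the rows with block index $n$.

**Lemma 4.3** *Let $C\in\mathcal S_d$, with the weights given by a local rule. Let $A\in\mathcal A(C)$ have phases that are roots of unity, and form $H$ from $A$ and these weights. Then there are $\widehat C\in\mathcal S_d$, with block indices, and an injective linear map $\iota$, such that*

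$$\widehat H_n^\dagger\widehat C_n\,\iota=\iota\,H_n^\dagger A_n\qquad(n=1,\dots,N).$$

*Here $\widehat H$ is formed from $\widehat C$ with the weights that the rule gives to $\widehat C$.*

**Proof:** Write $A_{ij}=C_{ij}\zeta^{k_{ij}}$, with $\zeta=e^{2\pi\mathrm i/m}$. Give $\widehat C$ the rows $(i,p)$ and the columns $(j,q)$, for $p$ and $q$ modulo $m$. Its entry is $C_{ij}$ when $q=p+k_{ij}$, and zero otherwise. Row $(i,p)$ has the block index of row $i$.

The edges at any vertex correspond one-to-one to the edges at its original, with the same entries. Hence $\widehat C\in\mathcal S_d$. By induction on the rounds, every vertex has the label of its original, so every copy of $C_{ij}$ receives the weight $\gamma_{ij}$.

Put $(\iota x)_{(j,q)}=\zeta^qx_j$. Then

$$(\widehat C\iota x)_{(i,p)}=\zeta^p(Ax)_i.$$

Likewise, $\widehat H_n^\dagger$ sends the vector with entries $\zeta^pr_i$ to the vector with entries $\zeta^q(H_n^\dagger r)_j$. The identity follows. ∎

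**Proof of Theorem 4.2:** The separable theory shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails, and take $C$ from Lemma 4.2. By Theorem 4.1, there is $A\in\mathcal A(C)$ for which $H^\dagger A$ has a negative eigenvalue. Eigenvalues depend continuously on the phases. We may therefore take the phases to be roots of unity and retain an eigenvalue with negative real part.

By Lemma 4.3, this is also an eigenvalue of $\widehat H^\dagger\widehat C$, where $\widehat C\in\mathcal S_d$ carries the weights given by the rule. Lemma 3.2 shows that the iteration for $\widehat C$ diverges for all relaxations. In particular, (c) fails. ∎

## 5 Block-iterative Algorithms

Partition the rows into blocks $B_1,\dots,B_N$ according to their block indices, and let $b^n$ be the part of $b$ in block $n$. The blocks are used cyclically, with the step

$$x^k=x^{k-1}+\lambda H_n^\dagger(b^n-A_nx^{k-1}). \tag{5.1}$$

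For consistent data, one sweep multiplies the error by

$$T=(\mathrm{Id}-\lambda H_N^\dagger A_N)\cdots(\mathrm{Id}-\lambda H_1^\dagger A_1).$$

Let $L$ be the strictly block lower triangular part of $AH^\dagger$. If $e^0,\dots,e^N$ are the errors during a sweep, the vectors $y_n=A_ne^{n-1}$ satisfy

$$y_n=A_ne^0-\lambda\sum_{m<n}A_nH_m^\dagger y_m.$$

Hence

$$T=\mathrm{Id}-\lambda H^\dagger(\mathrm{Id}+\lambda L)^{-1}A. \tag{5.2}$$

If $T$ has spectral radius greater than one, the error grows exponentially for every initial error outside a proper subspace.

### 5.1 Local Rules

**Theorem 5.1** *Let $d\ge4$ and $N\ge1$. For any local rule, exactly one of the following holds.*

*(a) The weights are separable for every matrix in $\mathcal S_d$ and every assignment of block indices. Then (5.1) converges to a solution of every such consistent system, for $0<\lambda<2/P$.*

*(b) For each $\Lambda>0$, there is one matrix in $\mathcal S_d$, with one assignment of block indices, such that $T$ has spectral radius greater than one for every $\lambda\in(0,\Lambda]$ and every order of the blocks.*

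**Proof:** If the weights are always separable, the separable theory gives (a) and excludes (b). Otherwise, take $C$ from Lemma 4.2, and fix an order of the blocks.

For a given $\lambda>0$, apply Theorem 4.1 with $K=(\mathrm{Id}+\lambda L)^{-1}$. By (5.2), some $A\in\mathcal A(C)$ has a sweep matrix with an eigenvalue greater than one. Approximate the phases by roots of unity and use Lemma 4.3. This gives a member of $\mathcal S_d$ whose sweep matrix has spectral radius greater than one. By continuity, the same member works for all nearby $\lambda$.

Taking $K=\mathrm{Id}$ instead gives a member of $\mathcal S_d$ for which $M$ has an eigenvalue with negative real part. Since $(\mathrm{Id}-T)/\lambda\to M$ as $\lambda\to0$, this member works on an interval $(0,\lambda_0)$.

By compactness, finitely many matrices suffice for all of $(0,\Lambda]$. There are also only finitely many orders. The direct sum of all the matrices obtained lies in $\mathcal S_d$, and the rule acts on each summand separately. This direct sum has property (b). ∎

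### 5.2 The Threshold

**Theorem 5.2** *Suppose that $I\ge J$, $P\le1$ and $g>\tau$. For every partition into $N$ blocks and every consistent system, (5.1) converges to the solution when*

$$0<\lambda\le\frac{\omega e^{-2\delta}}{2N^2}.$$

*For the matrices of Theorem 3.2, on the other hand, $T$ has an eigenvalue greater than one for every partition and every $\lambda>0$.*

**Proof:** Work in the norm $\|\cdot\|_\beta$. Each $H_n^\dagger A_n$ has norm at most $e^\delta$, because $\|G^\pm\|\le e^{\delta/2}$. Put $\kappa=Ne^\delta$. Then $\lambda\kappa^2\le\omega/2$ and $\lambda\kappa\le1$. Expanding the product gives

$$\|T-\mathrm{Id}+\lambda M\|\le e^{\lambda\kappa}-1-\lambda\kappa\le\lambda^2\kappa^2.$$

By Lemma 3.1,

$$\|\mathrm{Id}-\lambda M\|\le(1-2\lambda\omega+\lambda^2\kappa^2)^{1/2}\le1-\lambda\omega+\tfrac12\lambda^2\kappa^2.$$

Thus $\|T\|\le1-\lambda\omega/4$.

For the second assertion, restrict to the $n$ rows and columns of the cycle, which are uncoupled from the rest. Since $\det(\mathrm{Id}+\lambda L)=1$, Equation (5.2) gives

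$$\det(\mathrm{Id}-T)=\lambda^n\det G^-\det G^+.$$

Here

$$\det G^\pm=\big(ue^{\mp\delta/2}\big)^n-\big(|u'|e^{\pm\delta/2}\big)^n.$$

For $g<\tau$, we have $\det G^+<0<\det G^-$. The characteristic polynomial of the real matrix $T$ is therefore negative at $1$, and has a real root greater than one. ∎

### 5.3 Block-Dependent Column Counts

Let $s_{nj}$ be the number of non-zero entries of column $j$ in block $n$. The block-iterative CARP1 discussed in [3] has the weights

$$\gamma_{ij}=\frac1{s_{nj}\nu_i^2}\qquad(i\in B_n).$$

This is a local rule with one round. Let $U$ be the $4$ by $4$ matrix of ones, and take the invertible matrix

$$A=\begin{pmatrix}U&2\,\mathrm{Id}\\2\,\mathrm{Id}&U\end{pmatrix}\in\mathcal S_5,$$

with its first four and last four rows as the two blocks. The weights are non-separable, as rows and columns $1$ and $5$ show.

In this case the divergence can be seen directly. Consider errors that are constant on the first four and on the last four coordinates. On the two constants, the two steps act by

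$$T_1=\begin{pmatrix}1-\lambda/2&-\lambda/4\\-\lambda&1-\lambda/2\end{pmatrix}\qquad\text{and}\qquad T_1^\dagger.$$

For $y=(1,-2)^T$, we have $\|T_1^\dagger y\|^2=(1+9\lambda^2/16)\|y\|^2$. The sweep $T_1^\dagger T_1$ therefore has an eigenvalue of at least $1+9\lambda^2/16$, for every $\lambda>0$.

The same matrix has non-separable weights when block column sums are used in place of counts, as in the view-by-view form of SART [1]. Alternative (b) of Theorem 5.1 applies to that rule too.

In [6, 15], convergence is secured by using column factors that do not depend on the block, which makes the weights separable. Theorem 5.1 shows that, on $\mathcal S_d$ with $d\ge4$, every local repair that always converges must make them separable as well. This conclusion concerns fixed blocks. If blocks are redrawn uniformly at random, the *mean* weights of block-iterative CARP1 are separable by symmetry, an observation that underlies the method of Défossez and Bach [9].

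Condition (H2) is closely related to the partition-connectivity of hypergraphs [12]. We have not determined whether it can be weakened in Theorem 4.1, nor classified local rules on matrices that have rows or columns with only one or two non-zero entries.
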